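# Linear Dynamics: Eigenvalues from trajectories too short for identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying a linear dynamical system requires a trajectory whose length is at least proportional to the dimension. We prove that the eigenvalues of the state-transition matrix can be learned from a polynomially shorter trajectory, and we determine how much shorter. For well-conditioned systems with at most $n$ hidden states and $m\ge 2n$ outputs, the length needed to recover the complex spectrum with root-mean-square error $\varepsilon$ is $m\,n^{-\Theta(\varepsilon)}$. If the transition matrix can only be reduced to diagonal blocks of size $b$, the length is $m\,n^{-\Theta(\varepsilon^b)}$.

The algorithm runs in polynomial time and sees only the outputs. The measurement matrix and noise covariances are unknown, and the dynamics may be non-normal. The upper bound also covers slowly mixing systems with far fewer outputs than states. As an application, we determine the length needed to decide whether two time series belong to the same spectral cluster.

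## 1 Introduction

The eigenvalues of a linear dynamical system (LDS) are its decay rates and frequencies. They do not depend on how the state is measured, so they are a natural basis for comparing time series from different sources.

Hsu, Hardt and Hardt [1] proposed to learn these eigenvalues without identifying the system. They read the characteristic polynomial off the autoregressive part of an ARMA model. Their guarantee holds as the trajectory length $T$ grows with the system fixed, and in that limit identification is possible too. This leaves a basic question open: *can a trajectory be too short for any method to identify the system, yet long enough to reveal its eigenvalues?*

We show that it can. Suppose that $\ell$ consecutive outputs of dimension $m$ expose a hidden state of dimension at most $n$, and put $N=\ell m$. When $T=o(N)$, no estimator can guarantee even a constant correlation with the system parameters. Nevertheless, for $\ell\log^4N\le T\le N$, we estimate the spectrum with error of order

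$$\left(\frac{\log(eN/T)}{\log n}\right)^{1/b},$$

where $b=1$ for dynamics with a well-conditioned eigenbasis. For $n\asymp N$, a trajectory of length $n^{1-c\varepsilon^b}$ therefore gives error $\varepsilon$, provided it exceeds the memory scale $\ell\log^4N$. We prove a matching lower bound for bounded $\ell$ and $n\le m/2$.

There are two obstacles. The transition matrix acts on a space that cannot be located from so little data, and its eigenvalues are complex and may be sensitive to perturbation. We address both by estimating the logarithm of the modulus of the characteristic polynomial. This function is close to a combination of traces of products of Hankel matrices, and the traces can be estimated long before the matrices can.

**Organization.** Sec. 3 gives the model. Sec. 4 states the main theorems and the approximation lemmas behind them. Sec. 5 presents the algorithm and its use in clustering. The appendices contain the proofs.

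## 2 Related Work

**Linear dynamical system identification.** Finite-sample guarantees with hidden states appear in [2, 3, 4]. The pole bounds in [5, 6] first estimate the system matrices and then apply eigenvalue perturbation theory, so they need enough data for identification. Symmetric systems can be estimated entrywise from very short trajectories [7], but that accuracy does not control the spectrum of a dense matrix.

**Spectrum estimation.** The closest precedent is due to Kong and Valiant [8], who estimate the eigenvalues of a covariance matrix from a sublinear number of independent samples. We borrow their plan of unbiased trace estimates followed by a linear program. The trace estimates go back to [9]. Their matrix is symmetric and acts on the observed space.

For time series, Namdari, Aue and Paul [10] prove consistency when the coefficient matrices are Hermitian and simultaneously diagonalizable, the spectrum lies on a known finite grid, and the dimension is proportional to $T$. Musco et al. [11] estimate complex spectra of normal matrices from matrix-vector products, and ask about the non-normal case. We know of no earlier sublinear guarantee for the eigenvalues of hidden dynamics.

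**Techniques.** The Hankel pencil is classical [12], and passing from eigenvalues to singular values is Girko's Hermitization [13]. Lemma 4.5 is a form of the Rio inequality proved in [14]. The subset recursion in Sec. 5 comes from color-coding [15]. Appendix C uses Gaussian regularization of spectra [16] and the row-distance argument of [17].

The lower bound combines moment-matching priors [18, 19] with a hidden-subspace calculation in the style of [20]. Its new ingredient is a way to match the moments of the autocovariances at all lags at once.

## 3 Preliminaries

### 3.1 Linear dynamical systems

We observe $y_1,\dots,y_T\in\mathbb R^m$ from the stationary system

$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t .$$

The state has unknown dimension $r\le n$. The hidden inputs $x_t$ are i.i.d. and include both process and observation noise. Their coordinates are independent, with mean zero, variance one and fourth moment at most $\kappa$.

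With $K=\mathbb E\,h_{s+1}y_s^\top$, the autocovariances are

$$\Gamma_t=\mathbb E\,y_{s+t}y_s^\top=CA^{t-1}K\qquad(t\ge1).$$

For a horizon $\ell$, let $\mathcal O$ be the matrix with block rows $C,CA,\dots,CA^{\ell-1}$, and let $\mathcal K=[K,AK,\dots,A^{\ell-1}K]$. Throughout, $N=\ell m$ and $\max(2,\ell)\le n\le N$.

**Assumptions.**

- **(A1) Bounded gain and memory.** We have $\|A\|\le\kappa$, all eigenvalues have modulus below $\rho=e^{-1/(\kappa\ell)}$, and $\|D+C(zI-A)^{-1}B\|\le\kappa$ for $|z|\ge\rho$.
- **(A2) Visible modes.** The matrices $\mathcal O$ and $\mathcal K$ have rank $r$, with nonzero singular values in $[1/\kappa,\kappa]$.
- **(A3) Blocks of size $b$.** We have $A=V\Lambda V^{-1}$, where $\|V\|\|V^{-1}\|\le\kappa$ and $\Lambda$ is complex block diagonal with blocks of size at most $b$.

No eigenvalue gap is assumed. The horizon $\ell$ may grow with $n$, which permits few outputs and eigenvalues near the unit circle. The algorithm is given $n,\ell,\kappa$.

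Constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$ and $b$. Singular values are written $s_1\ge s_2\ge\cdots$.

**Distance between spectra.** Let $\lambda(A)$ list the eigenvalues of $A$, padded with zeros to length $n$. As noted in [1], extra zero eigenvalues leave the autoregressive parameters unchanged. We use the $\ell_2$ distance of [1], normalized and optimally matched:

$$d(\lambda,\lambda')^2=\min_{\pi\in S_n}\frac1n\sum_{i=1}^n|\lambda_i-\lambda'_{\pi(i)}|^2 .$$

### 3.2 Hankel matrices

Regard $\gamma=(\Gamma_1,\dots,\Gamma_{2\ell})$ as a Euclidean vector. Define $N\times N$ matrices, linear in $\gamma$, by

$$H_0=(\Gamma_{i+j-1})_{i,j=1}^{\ell}=\mathcal O\mathcal K,\qquad H_1=(\Gamma_{i+j})_{i,j=1}^{\ell}=\mathcal OA\mathcal K .$$

Under (A1), the map from input sequences to output sequences has operator norm at most $\kappa$. Both Hankel matrices are submatrices of the output covariance, so their norms are at most $\kappa^2$.

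Let $\Omega=[-2,2]^2\subset\mathbb C$, and let $\|\cdot\|_1$ be the norm of $L^1(\Omega)$. For $z\in\Omega$, the matrices

$$X_z=\frac{H_1-zH_0}{4\kappa^2},\qquad X_\infty=\frac{H_0}{4\kappa^2}$$

have norm at most one.

## 4 Learning eigenvalues below the identification threshold

### 4.1 Optimal rate and separation from identification

For $T\le N$, put

$$\delta=\min\left\{1,\frac{\log(eN/T)}{\log n}\right\}.$$

**Theorem 4.1.** *Assume (A1)–(A3) and $\ell\log^4N\le T\le N$. Algorithm 1 uses $\mathrm{poly}(N)$ arithmetic operations and returns $\hat\lambda$ with*

$$d(\hat\lambda,\lambda(A))\lesssim\delta^{1/b},$$

*both with probability $1-O(n^{-1/8})$ and in expectation.*

The proof is in Appendix B. The next theorem shows that the logarithmic rate and its exponent are both necessary.

**Theorem 4.2.** *Let $\ell=1$ and $\kappa\ge20b$. Let $n$ be sufficiently large in terms of $b$, with $n\le m/2$ and $1\le T\le m$. For every estimator, some Gaussian system satisfying (A1)–(A3) has*

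$$\mathbb E\,d(\hat\lambda,\lambda(A))\gtrsim\delta^{1/b}.$$

In this setting $T<\log^4m$ implies $\delta\asymp1$, so the minimax risk has order $\delta^{1/b}$ for all $T\le m$. Equivalently, for small fixed $\varepsilon$ and large $n$, the required length is

$$T=m\,n^{-\Theta(\varepsilon^b)}.$$

The hard systems satisfy the assumptions for every horizon, so the same conclusion holds for any bounded $\ell$.

The idea of the proof (Appendix D) is to start from two eigenvalue distributions with many equal moments. Long lags would still expose their higher moments. We cancel that discrepancy exactly by adding modes on a surrounding circle, with weights given by Cauchy's formula.

In contrast, the parameters cannot be estimated from $o(N)$ observations.

**Theorem 4.3.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $m\ge\kappa_0\log(2\ell)$, and let $n\le N/4$ be a multiple of $\ell$. There is a prior on Gaussian systems satisfying (A1)–(A3) with $b=1$, under which $A,C,D$ are fixed and $B$ is determined by the output law, such that every nonzero estimator $\hat B$ has*

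$$\mathbb E\,\frac{\langle\hat B,B\rangle}{\|\hat B\|_F\|B\|_F}\le3\sqrt{T/N}.$$

See Appendix E for the proof.

Without (A3), eigenvalues can be extremely sensitive to perturbation. We can still recover the spectrum of a nearby matrix, as Appendix C shows.

**Theorem 4.4.** *Assume only (A1) and (A2), with $N\le\kappa n$ and $\ell\log^4N\le T\le N$. A randomized polynomial-time algorithm returns $\hat\lambda$ such that, with probability at least $0.9$, some real matrix $A'$ satisfies*

$$\|A'-A\|\lesssim\delta^{1/3},\qquad d(\hat\lambda,\lambda(A'))\lesssim\delta^{1/3}.$$

### 4.2 Approximation lemmas for the characteristic polynomial

Roots are unstable functions of the coefficients of a polynomial. They are stable functions of its log-modulus, with no loss as the degree grows.

**Lemma 4.5.** *Let $P,Q$ be monic polynomials of degree at most $n$ with roots in the closed unit disc. Their zero-padded root lists satisfy*

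$$d(\lambda,\lambda')^2\lesssim\tfrac1n\big\|\log|P|-\log|Q|\big\|_1 .$$

It therefore suffices to estimate $U(z)=\frac1n\log|\det(zI-A)|$. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k\ge1$, and define polynomials of degree less than $2k$ by

$$w_k(v)=\left(\frac{1-\mathcal T_k(1-2v)}{2k^2v}\right)^2,\qquad p_k(u)=-\int_u^1\frac{1-w_k(v)}{v}\,dv .$$

Our approximation to $U$ is

$$U_k(z)=\frac1{2n}\Big[\operatorname{tr}p_k(X_zX_z^*)-\operatorname{tr}p_k(X_\infty X_\infty^*)\Big].$$

Its error is governed by small singular values. With $\psi(s)=\log(1+s^{-4})$, put

$$\mathcal E_k=\frac1n\sum_{i=1}^r\left[\psi\big(k\,s_i(H_0)\big)+\int_\Omega\psi\big(k\,s_i(H_1-zH_0)\big)\,d^2z\right].$$

**Lemma 4.6.** *If (A1) holds and $H_0$ has rank $r$, then $\|U_k-U\|_1\lesssim\mathcal E_k$. Under (A1)–(A3), $\mathcal E_k\lesssim k^{-2/b}$. The nonconstant coefficients of $p_k$ have absolute sum at most $36^k$.*

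Both lemmas are proved in Appendix A.

## 5 Estimation of Hankel traces

A *word* of length $q\ge1$ is a multilinear form

$$\omega(\gamma_1,\dots,\gamma_q)=\operatorname{tr}\big(M_1(\gamma_1)P_1\cdots M_q(\gamma_q)P_q\big),$$

where each $M_i$ is one of the linear maps $H_0,H_1,H_0^\top,H_1^\top$, and each $P_i$ is a known real matrix of norm at most one. The constant terms in $U_k$ cancel. By Lemma 4.6, $U_k$ has the form

$$F(z)=\frac1n\sum_\omega c_\omega(z)\,\omega(\gamma,\dots,\gamma),\qquad\sum_\omega|c_\omega(z)|\le36^k\ \text{ on }\Omega,\tag{1}$$

with $e^{O(k)}$ words of length at most $8k$. Here all $P_i=I$. Other choices are used in Appendix C.

Below, $c_0\le1/8$ is a small constant and $n_0$ a large one, both depending on $\kappa$.

> **Algorithm 1: Spectrum estimation from Hankel traces**
>
> 1. Set $k=\lfloor c_0/\delta\rfloor$. If $k=0$ or $n<n_0$, return $n$ zeros. Otherwise set $J=8k$ and $L=\lfloor T/(3J)\rfloor$.
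> 2. Take $J$ disjoint segments of $3L$ consecutive times. In segment $j$, average $y_{t+i}y_t^\top$ over $t$ in the middle third, for $i=1,\dots,2\ell$. Call the result $\hat\gamma_j$.
> 3. Form $\hat U$ by replacing each word in $U_k$ with the average of $\omega(\hat\gamma_{j_1},\dots,\hat\gamma_{j_q})$ over all ordered tuples of distinct indices.
> 4. Divide $\Omega$ into squares of side $k^{-2}$, and let $\Pi$ average a function over each square. Let $w$ range over the grid vertices in the closed unit disc. Minimize
> $$\Big\|\Pi\Big(\hat U-\frac1n\sum_w\nu_w\log|\cdot-w|\Big)\Big\|_1\quad\text{subject to}\quad\nu_w\ge0,\ \ \sum_w\nu_w\le n .$$
> 5. Return $\lfloor\nu_w\rfloor$ copies of each $w$, padded with zeros.

**Time complexity.** Fix a word. For $I\subseteq\{1,\dots,J\}$ with $|I|\le q$, compute

$$S_I=\sum_{j\in I}S_{I\setminus\{j\}}\,M_{|I|}(\hat\gamma_j)P_{|I|},$$

starting from the identity matrix at $I=\emptyset$. The average in step 3 is $\sum_{|I|=q}\operatorname{tr}S_I/(J)_q$, where $(J)_q=J!/(J-q)!$. Since $J\le\log n$, this takes polynomial time. Step 4 is a linear program with $O(k^4)$ variables, and accuracy $k^{-2}$ suffices.

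**Convergence rate.** In the next two statements, $\ell\log^4N\le T\le N$ and the algorithm does not stop at step 1.

**Lemma 5.1.** *Assume (A1). For any $F$ of the form (1) with words of length at most $J$, step 3 gives $\|\hat F-F\|_1\le n^{-1/8}$ with probability $1-O(n^{-1/8})$.*

**Theorem 5.2.** *If (A1) holds and $H_0$ has rank $r$, then with probability $1-O(n^{-1/8})$,*

$$d(\hat\lambda,\lambda(A))^2\lesssim k^{-2}+\mathcal E_k .$$

This bound needs neither (A2) nor (A3). Weak modes are charged only through the average $\mathcal E_k$. This matters because, when process and observation noise are independent, (A2) excludes eigenvalues near zero.

### 5.1 Applications to clustering

Take two independent time series, each from its own system satisfying (A1)–(A3). Their spectra are promised to be at distance either at most $\varepsilon$ or at least $3\varepsilon$. The basic step of clustering is to decide which.

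**Corollary 5.3.** *There are constants $c_1,c_2>0$ such that the following holds for every sufficiently small fixed $\varepsilon$, as $n\to\infty$.*

1. *If $\max(Nn^{-c_1\varepsilon^b},\,\ell\log^4N)\le T\le N$, a polynomial-time test has error probability $O(n^{-1/8})$.*
2. *In the setting of Theorem 4.2, if $T\le mn^{-c_2\varepsilon^b}$, every test has worst-case error probability at least $1/2-o(1)$.*

*Proof.* For the first part, Theorem 4.1 estimates each spectrum with error below $\varepsilon/2$. Compare the distance between the estimates with $2\varepsilon$. The second part is proved in Appendix D.3. ∎

## 6 Conclusion

Learning the spectrum of a high-dimensional LDS takes polynomially less data than learning the system. For bounded horizon, the saving at accuracy $\varepsilon$ is a factor $n^{\Theta(\varepsilon^b)}$.

The guarantee concerns the bulk of the spectrum, so it does not locate an individual extreme eigenvalue. The constants have not been optimized for practical use. We leave open the optimal rate for growing $\ell$, the best exponent in Theorem 4.4, and whether the lower bound persists when $r$ is known exactly.

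## A Proofs for the approximation lemmas

### A.1 Proof of Lemma 4.5

Index the lists so that the identity matching is optimal. The pairs $(\lambda_i,\lambda_i')$ are then cyclically monotone in $\mathbb R^2$. By Rockafellar's theorem, some convex function $\varphi$ has $\lambda_i'\in\partial\varphi(\lambda_i)$ for all $i$.

The Moreau envelope $\varphi_1(z)=\min_x\{\varphi(x)+\frac12|z-x|^2\}$ is convex with $1$-Lipschitz gradient, and $\nabla\varphi_1(\lambda_i+\lambda_i')=\lambda_i'$. Put

$$f(z)=\varphi_1(2z)-|z|^2-\varphi_1(0).$$

Then $f(0)=0$, the gradient of $f$ is $2$-Lipschitz, and $\nabla f\big((\lambda_i+\lambda_i')/2\big)=\lambda_i'-\lambda_i$. Taylor's inequality at this midpoint gives

$$f(\lambda_i')-f(\lambda_i)\ge\tfrac12|\lambda_i'-\lambda_i|^2 .$$

The same properties bound $f$, $\nabla f$ and $\nabla^2f$ on $\Omega$ by absolute constants.

Let $\chi$ be a fixed smooth cutoff, equal to one on the unit disc and supported inside $\Omega$. For $|w|\le1$, Green's formula gives

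$$f(w)=\frac1{2\pi}\int_\Omega\Delta(\chi f)(z)\log|z-w|\,d^2z .$$

Sum over the roots, noting that padded zeros contribute nothing to the sums of $f$:

$$\frac n2d(\lambda,\lambda')^2\le\frac1{2\pi}\int_\Omega\Delta(\chi f)\,\big(\log|Q|-\log|P|\big)\lesssim\big\|\log|Q|-\log|P|\big\|_1 .\qquad∎$$

### A.2 Proof of Lemma 4.6

**The polynomial.** The absolute coefficients of $\mathcal T_k(1-2v)$ sum to $\mathcal T_k(3)\le6^k$, so those of $w_k$ sum to at most $36^k$. For $j\ge1$, the $j$-th coefficient of $p_k$ is $-1/j$ times that of $w_k$. This proves the coefficient bound.

Since $w_k(\sin^2\theta)=(\sin k\theta/(k\sin\theta))^4$, we have $w_k(0)=1$ and, on $(0,1]$,

$$0\le w_k(v)\le\min(1,k^{-4}v^{-2})\le\frac{2}{1+k^4v^2}.$$

Hence, for $0<s\le1$,

$$0\le p_k(s^2)-\log s^2=\int_{s^2}^1\frac{w_k(v)}v\,dv\le\int_{s^2}^\infty\frac{2\,dv}{v(1+k^4v^2)}=\psi(ks).\tag{2}$$

**The pencil.** Write $\mathcal O=Q_1R_1$ and $\mathcal K=R_2Q_2^\top$, where the $Q_i$ have orthonormal columns and the $R_i$ are invertible $r\times r$ matrices. Taking determinants of $R_1(A-zI)R_2$ and $R_1R_2$ gives

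$$|\det(zI-A)|=\prod_{i=1}^r\frac{s_i(X_z)}{s_i(X_\infty)} .$$

The other $N-r$ singular values of both matrices vanish, and their contributions to $U_k$ cancel. Apply (2) to the first $r$. Since $\psi(cs)\le c^{-4}\psi(s)$ for $0<c\le1$, we obtain $\|U_k-U\|_1\lesssim\mathcal E_k$.

**Bounding $\mathcal E_k$.** By (A2), $\psi(ks_i(H_0))\lesssim k^{-4}$ for $i\le r$. By (A2) and (A3), $s_i(H_1-zH_0)\ge\kappa^{-3}s_i(\Lambda-zI)$.

Let $\Lambda'$ be a block of size $b'\le b$. Its norm is at most $\kappa^2$, so for $z\in\Omega$,

$$s_{\min}(\Lambda'-zI)\ge\frac{|\det(\Lambda'-zI)|}{(\kappa^2+3)^{b'-1}}\gtrsim\min_{\lambda\in\operatorname{spec}\Lambda'}|z-\lambda|^b .$$

Each block therefore contributes at most a constant times $\int_{\mathbb C}\psi(k|z|^b)\,d^2z\lesssim k^{-2/b}$ to the sum of integrals. There are at most $n$ blocks. ∎

## B Proofs for the estimator

We use a standard fact [21]. For an $a\times a'$ standard Gaussian matrix with $a\le a'$, each of the bounds

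$$s_1\le\sqrt{a'}+\sqrt a+u,\qquad s_a\ge\sqrt{a'}-\sqrt a-u\tag{3}$$

fails with probability at most $e^{-u^2/2}$.

### B.1 Proof of Lemma 5.1

The parameter choices imply

$$(eN/T)^k\le n^{c_0},\qquad J\le\log n,\qquad L\ge\frac T{6J}\ge\frac{\ell\log^3N}6\ge2\ell,\qquad m\ge\log^4N .$$

Implicit constants in this proof do not depend on $c_0$.

**Making the segments independent.** For each $j$, replace all inputs before segment $j$ by a fresh independent copy. Let $\tilde y_t$ be the resulting outputs in that segment, and $\tilde\gamma_j$ the resulting statistic. The $\tilde\gamma_j$ are i.i.d. with mean $\gamma$. Let $\tilde F$ be the estimate built from them.

By (A1) and Cauchy's estimate, the impulse response at lag $i$ has norm at most $\kappa\rho^i$. In the last two thirds of a segment, this gives

$$\mathbb E\|y_t-\tilde y_t\|^2\le2m\kappa^2\sum_{i\ge L}\rho^{2i}\lesssim N\rho^{2L}.$$

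Also $\mathbb E\|y_t\|^2\le\kappa^2m$. By Cauchy–Schwarz, $\mathbb E\|\hat\gamma_j-\tilde\gamma_j\|\lesssim N^2\rho^L$ and $\mathbb E\|\tilde\gamma_j\|\lesssim N$. Thus, with probability $1-O(J/N)$, every $j$ satisfies $\|\hat\gamma_j-\tilde\gamma_j\|\le N^3\rho^L$ and $\|\tilde\gamma_j\|\le N^3$.

Each block occurs at most $\ell$ times in a Hankel matrix, so

$$\|M_i(u)\|_F\le\sqrt\ell\,\|u\|.\tag{4}$$

Replace the arguments of each word one at a time. On the event above, for $n_0$ large,

$$\|\hat F-\tilde F\|_1\le N^{O(J)}\rho^L\le\exp\!\Big(O(\log^2N)-\frac{\log^3N}{6\kappa}\Big)\le\frac1n .\tag{5}$$

**Covariance of one segment.** For a fixed vector $u$, the variable $\langle u,\tilde\gamma_j\rangle$ is a quadratic form in the outputs whose matrix has squared Frobenius norm $\|u\|^2/L$. As a form in the inputs, its squared Frobenius norm is at most $\kappa^4\|u\|^2/L$. Our moment assumptions give $\operatorname{Var}(x^\top Qx)\le(\kappa+2)\|Q\|_F^2$. Therefore $e_j=\tilde\gamma_j-\gamma$ satisfies

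$$\operatorname{Cov}(e_j)\preceq vI,\qquad v\lesssim1/L\lesssim J/T .\tag{6}$$

**Gaussian Hankel matrices.** Let $\xi=(\xi_1,\dots,\xi_{2\ell})$ consist of independent standard Gaussian $m\times m$ matrices, and put $\Xi=\max(\|H_0(\xi)\|,\|H_1(\xi)\|)$. Both matrices are submatrices of a block circulant with permuted columns. Hence

$$\Xi\le\max_{\zeta^{2\ell}=1}\Big\|\sum_i\zeta^i\xi_i\Big\| .$$

Apply (3) to the real and imaginary parts to get $\Pr\big(\Xi>2\sqrt{2\ell}\,(2\sqrt m+u)\big)\le4\ell e^{-u^2/2}$. Since $J+\log(4\ell)\lesssim m$,

$$\mathbb E\,\Xi^{2j}\le(O(N))^j\qquad(j\le J).\tag{7}$$

**Variance of one word.** Substitute $\tilde\gamma_j=\gamma+e_j$ in the estimate of a word of length $q$. The error is a sum of terms $\tau_S$ over nonempty sets $S$ of positions.

Fix $S$ and put $s=|S|$. Let $\Phi$ be the $s$-linear form obtained by placing $\gamma$ in all other positions, and let $\bar\Phi$ be its average over permutations of the arguments. Then

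$$\tau_S=\binom Js^{-1}\sum_{j_1<\dots<j_s}\bar\Phi(e_{j_1},\dots,e_{j_s}).$$

Distinct summands are centered and uncorrelated. Writing $\|\bar\Phi\|_F$ for the Euclidean norm of the coefficient tensor, (6) gives

$$\mathbb E\tau_S^2\le\frac{v^s\,s!\,\|\bar\Phi\|_F^2}{(J)_s}.$$

We bound this tensor norm by a Gaussian calculation. The degree-$s$ Hermite component of $\Phi(\xi,\dots,\xi)$ has second moment $s!\|\bar\Phi\|_F^2$, so this quantity is at most the variance of $\Phi(\xi,\dots,\xi)$.

By (4), the gradient of $\xi\mapsto\Phi(\xi,\dots,\xi)$ has norm at most $s\sqrt{\ell N}\,\kappa^{2(q-s)}\Xi^{s-1}$. The Gaussian Poincaré inequality and (7) now give

$$s!\,\|\bar\Phi\|_F^2\le\ell\,e^{O(q)}N^s .$$

Since $(J)_s\ge(J/e)^s$, we conclude that $\mathbb E\tau_S^2\le\ell\,e^{O(q)}(N/T)^s$.

**Summing the errors.** Sum over the at most $2^J$ sets $S$, and then over the words in (1). Using $\ell\le n$ and taking $c_0$ small,

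$$\mathbb E\|\tilde F-F\|_1\le\frac{\sqrt\ell}n(eN/T)^{O(k)}\le n^{-1/2+O(c_0)}\le n^{-1/4}.$$

Markov's inequality and (5) finish the proof. ∎

### B.2 Proofs of Theorems 5.2 and 4.1

Let $\phi_w=\log|\cdot-w|$. Its gradient is locally integrable in the plane. Thus, for $|w|,|w'|\le1$,

$$\|\phi_w\|_1\lesssim1,\qquad\|\phi_w-\phi_{w'}\|_1\lesssim|w-w'|,\qquad\|\phi_w-\Pi\phi_w\|_1\lesssim k^{-2}.$$

The last bound is the $L^1$ Poincaré inequality on each square.

Write $V_\nu=\frac1n\sum_w\nu_w\phi_w$. Rounding both coordinates of each eigenvalue toward zero gives a feasible $\nu^*$ with $\|V_{\nu^*}-U\|_1\lesssim k^{-2}$. Since $\Pi$ is an $L^1$ contraction, the minimizer $\nu$ satisfies

$$\|V_\nu-U\|_1\le\|\Pi(V_\nu-U)\|_1+O(k^{-2})\le2\|\hat U-U\|_1+O(k^{-2}).$$

Taking integer parts changes $V_\nu$ by $O(k^4/n)$ in $L^1$. As $k\le\log n$, both $k^4/n$ and $n^{-1/8}$ are $O(k^{-2})$. Lemmas 4.6 and 5.1 give $\|\hat U-U\|_1\lesssim\mathcal E_k+k^{-2}$ with the stated probability. Lemma 4.5 then proves Theorem 5.2.

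For Theorem 4.1, if the algorithm stops at step 1 then $\delta\gtrsim1$, and the claim follows from $d\le2$. Otherwise $k\asymp1/\delta$, and Theorem 5.2 with Lemma 4.6 gives $d\lesssim\delta^{1/b}$. The failure event adds $O(n^{-1/8})=O(\delta^{1/b})$ to the expectation. ∎

## C Proof for arbitrary transition matrices

The key observation is that $A$ can be perturbed without being known. For any matrix $G$,

$$H_1+\sigma H_0GH_0=\mathcal O\,(A+\sigma\mathcal KG\mathcal O)\,\mathcal K .$$

**Lemma C.1.** *Let $X=X_0+\tau Z$, where $X_0\in\mathbb C^{r\times r}$ is fixed and $Z$ is real standard Gaussian. Let $t_1\le\dots\le t_r$ be the singular values of $X$. Then $\mathbb E\,t_j^{-2}\lesssim r/(\tau j)^2$ for $j\ge4$, and $\mathbb E\,t_1^{-1/2}\lesssim r\tau^{-1/2}$.*

*Proof.* Delete $q$ rows to get $X'$, and let $d_i$ be the distance from row $i$ of $X'$ to the span of its other rows. Given those rows, $d_i=\|P(a+\tau g)\|$, where $g$ is real standard Gaussian and $P$ is a Hermitian projection of rank at least $q+1$.

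The real-linear map $g\mapsto Pg$ has Gram matrix $(P+\bar P)/2\succeq P/2$. It therefore has at least $q+1$ singular values of size at least $1/\sqrt2$. Hence $d_i^2$ stochastically dominates $\tau^2\chi^2_{q+1}/2$.

Comparing diagonal entries and eigenvalues of $(X'X'^*)^{-1}$ gives $\sum_is_i(X')^{-2}=\sum_id_i^{-2}$. For $2\le q\le r/2$, interlacing shows that at least $q$ singular values of $X'$ are at most $t_{2q}$. Thus

$$q\,\mathbb E\,t_{2q}^{-2}\le\frac{2r}{\tau^2(q-1)},$$

which proves the first claim. For $q=0$, the identity gives $t_1^{-1/2}\le\sum_id_i^{-1/2}$, which proves the second. ∎

**Proof of Theorem 4.4.** If step 1 stops, take $A'=A$. Otherwise draw $G\in\mathbb R^{N\times N}$ with independent entries of law $\mathcal N(0,1/N)$, and set

$$\sigma=\frac{k^{-1/3}}{3\kappa},\qquad A'=A+\sigma\mathcal KG\mathcal O,\qquad H_1'=\frac{H_1+\sigma H_0GH_0}{2\kappa}.$$

Run Algorithm 1 with $H_1'$ in place of $H_1$ in the definition of $U_k$, and multiply the output by $2\kappa$.

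By (3), $\|G\|\le3$ with probability at least $1-e^{-N/2}$. Fix such a $G$. Then $\|A'-A\|\le\kappa k^{-1/3}$, so $A'/(2\kappa)$ has norm at most one and $\|H_1'\|\le\kappa^2$. The new $U_k$ has the form (1), with words of length at most $8k$ and $P_i\in\{I,G/3,G^\top/3\}$.

Lemma 5.1, the pencil argument of Appendix A.2 and the argument of Appendix B.2 therefore apply to $A'/(2\kappa)$. With probability $1-O(n^{-1/8})$ over the data, they give

$$d(\hat\lambda,\lambda(A'))^2\lesssim k^{-2}+\mathcal E_k',$$

where $\mathcal E_k'$ is defined using $H_1'$.

It remains to bound the unconditional mean of $\mathcal E_k'$. With the factorizations of Appendix A.2, (A2) gives

$$s_i(H_1'-zH_0)\gtrsim s_i\big(R_2^{-1}(A-2\kappa zI)R_1^{-1}+\sigma Q_2^\top GQ_1\big).$$

Apply Lemma C.1 with $\tau=\sigma/\sqrt N$. Use $\psi(s)\le8\log(1+s^{-1/2})$ for the three smallest singular values, and $\psi(s)\le2\log(1+s^{-2})$ for the others. Jensen's inequality and $rN\le\kappa n^2$ yield

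$$\mathbb E\,\mathcal E_k'\lesssim k^{-4}+\frac{\log n}n+\frac1n\sum_{j\ge1}\log\Big(1+\frac{O(n^2)}{k^2\sigma^2j^2}\Big)\lesssim\frac1{k\sigma}\lesssim k^{-2/3}.$$

Here we used $\sum_{j\ge1}\log(1+a^2/j^2)\le\pi a$. Markov's inequality completes the proof. ∎

## D Proof of the lower bound for eigenvalues

### D.1 Matching moments at all lags

**Realizing a triple.** Let $(A,C,K)$ be real, with $\|A\|\le1/2$ and $\|C\|,\|K\|\le1/4$. The matrix

$$\begin{pmatrix}I-AA^\top&K-AC^\top\\K^\top-CA^\top&I-CC^\top\end{pmatrix}$$

has diagonal blocks between $\frac34I$ and $I$, and off-diagonal blocks of norm at most $3/8$. It is therefore positive definite, with norm below $2$. Take its square root as $\binom BD$ and use Gaussian inputs.

The resulting system has state covariance $I$, output covariance $I$, and $\Gamma_t=CA^{t-1}K$. It satisfies (A1) for $\kappa\ge20$. Write $I+\Delta$ for the covariance of $T$ consecutive outputs. Then $\|\Delta\|\le2\sum_{t\ge1}\|\Gamma_t\|\le4\|C\|\|K\|$.

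**Two kinds of blocks.** Put $\eta=1/(10b)$ and

$$S_w=\frac12\Big(\sum_{i<b}e_ie_{i+1}^\top+w\,e_be_1^\top\Big),\qquad Z_0=\binom{I_b}0,\qquad Z_1=\frac1{\sqrt2}\binom{I_b}{-\mathrm iI_b},$$

where the $e_i$ are the standard basis vectors of $\mathbb R^b$. For $|w|\le1$, we have $\|S_w\|\le1/2$, and all eigenvalues of $S_w$ have modulus $|w|^{1/b}/2$. Each block below has $2b$ outputs.

- An *inner block* is the triple $(S_w,\eta Z_0,\eta Z_0^\top)$ with $w\in[-1/2,1/2]$.
- An *outer block* is a triple $(R_w,C,K)$ with $|w|=1$, where
$$R_w=\begin{pmatrix}\operatorname{Re}S_w&-\operatorname{Im}S_w\\\operatorname{Im}S_w&\operatorname{Re}S_w\end{pmatrix},$$
and $C,K$ are real and entrywise within $\eta/(4b)$ of $\eta I_{2b}$.

In both cases, the singular values of $C$ and $K$ lie in $[\eta/2,3\eta/2]$. Also $R_w$ is unitarily similar to $S_w\oplus\bar S_w$. So every block satisfies (A1)–(A3) for $\kappa\ge20b$ and any horizon, and has $\|\Delta\|\le9\eta^2$.

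Let $g$ denote the sum of the moduli of the eigenvalues.

**Lemma D.1.** *For each $k\ge1$ there are probability measures $\pi_+,\pi_-$ on blocks with two properties. For every $T$, all polynomials of degree at most $k$ in $\Delta$ have equal means under them. Moreover, $\mathbb E_+g-\mathbb E_-g\gtrsim k^{-1/b}$.*

*Proof.* Let $M=\lceil8b^2k\log_2(12eb)\rceil$. Bernstein's theorem [22] states that, for $0<\alpha\le1$, the uniform distance on $[-1,1]$ from $|u|^\alpha$ to the polynomials of degree at most $M$ is at least $c_\alpha M^{-\alpha}$.

By rescaling and duality, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation norm one, that annihilates these polynomials and has $\int|u|^{1/b}d\mu\gtrsim k^{-1/b}$. View $\mu$ as a measure on inner blocks.

For $|w|=1$, put $\phi(w)=\sum_{j>M}\bar w^j\int u^jd\mu(u)$. Then $|\phi|\le2^{-M}$, and every polynomial $P$, of any degree, satisfies

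$$\int P\,d\mu=\int_{|w|=1}P(w)\phi(w)\,\frac{|dw|}{2\pi}.\tag{8}$$

Extend $\Delta$ polynomially to complex triples, using transposes without conjugation. Since $R_wZ_1=Z_1S_w$, the matrices $C_*=\eta Z_0Z_1^*$ and $K_*=\eta Z_1Z_0^\top$ satisfy

$$\Delta(S_w,\eta Z_0,\eta Z_0^\top)=\Delta(R_w,C_*,K_*).\tag{9}$$

The left side is a polynomial in $w$.

We next reach the complex point $(C_*,K_*)$ by extrapolation from outer blocks. For each of the $8b^2$ entries of $(C,K)$, take $k+1$ equally spaced nodes spanning its allowed interval. Their spacing is $\eta/(2bk)$, and the corresponding entry of $(C_*,K_*)$ is within $3\eta$ of every node. The absolute Lagrange weights therefore sum to at most

$$(6bk)^k\sum_{j=0}^k\frac1{j!(k-j)!}\le(12eb)^k .$$

Taking products gives a finitely supported complex measure $\beta$ on allowed pairs $(C,K)$, of norm at most $2^M$. Integration against $\beta$ evaluates every polynomial of degree at most $k$ in each entry at $(C_*,K_*)$.

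Let $\mu'$ be the real part of the measure $\phi(w)\frac{|dw|}{2\pi}\otimes\beta$ on outer blocks. Its norm is at most one. By (8) and (9), $\mu-\mu'$ annihilates every real polynomial of degree at most $k$ in $\Delta$.

In particular, $\mu'$ has total mass zero, as $\mu$ does. Thus $\mu-\mu'=a(\pi_+-\pi_-)$ for probability measures $\pi_\pm$ and some $0<a\le1$. Finally, $g=b$ on every outer block, so

$$a(\mathbb E_+g-\mathbb E_-g)=\int g\,d\mu=\frac b2\int|u|^{1/b}d\mu\gtrsim k^{-1/b}.\qquad∎$$

### D.2 Hiding the blocks

Draw $q=\lfloor n/(2b)\rfloor$ independent blocks from $\pi_+$, or from $\pi_-$, and take their direct sum. Add $m-2bq\ge m/2$ channels of independent standard white noise. Multiply the output by a Haar orthogonal matrix.

The resulting system has at most $n$ states and satisfies (A1)–(A3). Let $\mathbb P_\pm$ be the two mixture laws of its first $T$ outputs.

**Lemma D.2.** *If $T\le m$ and $k\le\sqrt m$, then $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le n\,(T/(em))^{k/4}$.*

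*Proof.* Change the prior of one block at a time. By Haar invariance, we may first apply an independent Haar rotation to that block together with the white channels. These span $m'\ge m/2$ coordinates.

By data processing, each change costs at most $\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)$. Here $\mathbb Q_\pm$ is the mixture of $\mathcal N(0,I+\Delta_V)$, where

$$\Delta_V=(I_T\otimes V)\Delta(I_T\otimes V)^\top,\qquad\Delta\sim\pi_\pm,$$

and $V$ is a uniform $m'\times2b$ matrix with orthonormal columns.

Take likelihood ratios with respect to $\mathcal N(0,I)$. A Gaussian integral shows that two such ratios have inner product $\det(I-\Delta_V\Delta'_{V'})^{-1/2}$. Expand

$$\det(I-t\Delta_V\Delta'_{V'})^{-1/2}=\sum_{j\ge0}f_jt^j .$$

The coefficient $f_j$ is a polynomial of degree $j$ in $\Delta$. For $j\le k$, it vanishes on integration against $\pi_+-\pi_-$.

The matrix $\Delta_V\Delta'_{V'}$ has rank at most $2bT$ and norm at most $81\eta^4\|V^\top V'\|$. Its nonzero eigenvalues are those of $\Delta(I_T\otimes V^\top V')\Delta'(I_T\otimes V'^\top V)$, so their moduli are at most $81\eta^4\|V^\top V'\|^2$. Hence

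$$|f_j|\le\frac{\prod_{i<j}(bT+i)}{j!}\,\big(81\eta^4\|V^\top V'\|^2\big)^j,$$

where products start at $i=0$.

Each of the $4b^2$ squared entries of $V^\top V'$ has law $\mathrm{Beta}\big(\frac12,\frac{m'-1}2\big)$. Minkowski's inequality gives

$$\mathbb E\|V^\top V'\|^{2j}\le\frac{(4b^2)^j\,j!}{\prod_{i<j}(m/4+i)}.$$

Total variation is at most half the $L^2$ distance between likelihood ratios, and $(\pi_+-\pi_-)^{\otimes2}$ has norm at most four. Since $16b^3\cdot81\eta^4\le1/e$,

$$\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)^2\le\sum_{j>k}\prod_{i<j}\frac{T+i}{e(m+i)}\le\left(\frac{T+k}{e(m+k)}\right)^k\le\left(\frac T{em}\right)^{k/2}.$$

The last step uses $(T+k)/(m+k)\le\sqrt{T/m}$, which holds for $k\le\sqrt{Tm}$. Sum over the $q\le n$ changes. ∎

### D.3 Proofs of Theorem 4.2 and Corollary 5.3(2)

The functional $g(\lambda)/n$ is $1$-Lipschitz for $d$. By Lemma D.1, its means under the two priors on systems differ by some $\theta\gtrsim k^{-1/b}$. Its variance under each prior is $O(1/n)$.

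For Theorem 4.2, take $k=\lceil6/\delta\rceil$. For large $n$ we have $k\le6\log n+1\le\sqrt m$, so Lemma D.2 gives $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le n^{-1/2}$.

Suppose an estimator had risk at most $\theta/100$ on every system. Compare $g(\hat\lambda)/n$ with the midpoint of the two means. By Markov's and Chebyshev's inequalities, this test errs with probability at most $0.04+o(1)$ under each prior. That contradicts the total variation bound, so the minimax risk is at least $\theta/100\gtrsim\delta^{1/b}$. ∎

For the corollary, choose a fixed $k\asymp\varepsilon^{-b}$ with $k\ge6$ and $\theta\ge4\varepsilon$. By the law of large numbers, two independent systems from $\pi_+$ have spectral distance tending to zero in probability. One system from each prior gives distance at least $3\varepsilon$ with probability tending to one.

If $T\le mn^{-6/k}$, Lemma D.2 shows that the two resulting laws of pairs of time series differ by at most $n^{-1/2}$ in total variation. No test distinguishes them with error below $1/2-o(1)$. ∎

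## E Proof of the lower bound for identification

**The family.** Put $m_1=n/\ell\le m/4$ and $m_2=m-m_1$. Split the state into $\ell$ blocks $h^{(j)}\in\mathbb R^{m_1}$, indexed modulo $\ell$. Split the input as $x=(x',x'')\in\mathbb R^{m_1}\times\mathbb R^{m_2}$. Set

$$(Ah)^{(j)}=e^{-1/\ell}h^{(j+1)},\qquad h_{t+1}=Ah_t+Wx_t'',\qquad y_t=(h_t^{(0)}+x_t',\ x_t'').$$

Thus $B=[0,W]$, and $A$ is normal. Let $W_0,\dots,W_{\ell-1}$ be the blocks of $W$. The upper right block of $\Gamma_{j+1}$ is $e^{-j/\ell}W_j$, so the output law determines $B$.

Let $\nu_0$ give $W$ independent $\mathcal N(0,1/N)$ entries, and write $W(\zeta)=\sum_j\zeta^jW_j$. We claim that, with probability at least $1/2$ and with absolute constants,

$$\sup_{|\zeta|\le1}\|W(\zeta)\|\lesssim1,\qquad\min_{\zeta^\ell=1}s_{m_1}(W(\zeta))\gtrsim1 .\tag{10}$$

For the first bound, apply (3) at $8\ell$ equally spaced points of the unit circle. Then use Bernstein's derivative inequality and the maximum principle.

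For the second, (3) applies directly at real roots of unity. At the other roots, stacking the real and imaginary parts of $W(\zeta)$ gives a $2m_1\times m_2$ matrix with independent $\mathcal N(0,1/(2m))$ entries. Its least singular value is at most that of $W(\zeta)$, and $\sqrt{m_2}-\sqrt{2m_1}\ge0.15\sqrt m$. A union bound proves the claim when $m\ge\kappa_0\log(2\ell)$.

The prior is $\nu_0$ conditioned on (10).

**Checking the assumptions.** With $\zeta=e^{-1/\ell}/z$, the transfer function from $x''$ to $h^{(0)}$ is $z^{-1}W(\zeta)/(1-\zeta^\ell)$. It is bounded for $|z|\ge e^{-1/(2\ell)}$, which gives (A1) and an absolute bound on $\|H_0\|$.

The singular values of $\mathcal O$ lie in $[1/e,1]$, so $\|\mathcal K\|\le e\|H_0\|\lesssim1$. The matrix $\mathcal K$ contains the columns of $[W,AW,\dots,A^{\ell-1}W]$. Up to a column permutation and column factors in $[1/e,1]$, this is a block circulant with Fourier blocks $W(\zeta)$. Thus (10) gives (A2).

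**The information bound.** Let $\mathbb P_W$ be the output law. Conditioning on the whole sequence $x''$ and using data processing gives

$$\operatorname{KL}\big(\mathbb P_W\,\|\,\mathcal N(0,I_{mT})\big)\le\frac T2\,\mathbb E\|h_t^{(0)}\|^2\le T\|W\|_F^2 .$$

Under the prior, $\mathbb E\|W\|_F^2\le2m_1$. The joint law of $W$ and the data therefore has relative entropy at most $\log2+2m_1T\le3m_1T$ with respect to $\nu_0\otimes\mathcal N(0,I_{mT})$.

Let $Z$ be the cosine in Theorem 4.3. Under this product law, $W/\|W\|_F$ is uniform on the unit sphere of $\mathbb R^{nm_2}$ and independent of $\hat B$. Hence $\mathbb E\,e^{tZ}\le e^{t^2/(2nm_2)}$ under that law.

Under the true joint law, the Donsker–Varadhan inequality gives

$$\mathbb E\,Z\le\inf_{t>0}\Big(\frac{3m_1T}t+\frac t{2nm_2}\Big)=\sqrt{\frac{6T}{\ell m_2}}\le3\sqrt{T/N}.\qquad∎$$
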